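# Half the Bandwidth: A Sharp Limit on Discoveries in Network Multiple Testing with Bandlimited Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $I$ independent tests over a sensor network and time. Null $p$-values are uniform, and the $p$-value distribution depends monotonically on an unknown bandlimited signal with $K$ coefficients, where $3\le K=o(I)$ and the amplitude is unrestricted. Suppose the signal passes a given level at $s$ sample points. An oracle that knows the signal can then guarantee $\tau s$ true discoveries to first order, for an explicit $\tau$. Under shape conditions on the densities, we construct a strategy with finite-sample false discovery rate control that guarantees $\tau(s-s^*)_+-o(s)$ true discoveries, where
$$s^*=\Big\lfloor \frac{K-1}{2}\Big\rfloor\frac{\ln (I/K)}{J}$$
and $J$ is the Kullback–Leibler information of one $p$-value at that level. For $K\ll s\le I/2$, examples on path graphs show that no strategy controlling the false discovery proportion has a smaller threshold than $s^*$. The whole curve is optimal in the worst case when $K$ is even or diverges. For models that saturate at the given level, it is optimal on every connected graph with well-spread asynchronous samples, provided that the temporal bandwidth diverges.

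## I. Introduction

Sensor networks produce many hypothesis tests, indexed by vertex and time. When the alternatives are clustered, this index is useful side information for controlling the false discovery rate (FDR) [2]–[4]. Jian, Gölz, Ji, Tay and Zoubir [1] let one bandlimited generalized graph signal determine both the null probability and the alternative density. They estimate the signal by maximum likelihood and threshold the estimated local FDR. Their Theorems 3 and 4 give asymptotic FDR control and the limiting power of the oracle.

Those theorems keep the bandwidth fixed and the coefficients in a fixed compact set, so the alternatives occupy a fixed fraction of the sample. For practice, however, the authors advise taking the coefficient set as large as possible. Their experiments also show FDR inflation when the boundary of the alternative region is abrupt. This raises the question of how far their guarantees extend when the amplitude is unrestricted, the bandwidth grows, and the region is small. We answer it in the worst case, including the constant.

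Sharp limits are known for other structures. The paper [5] treats unstructured sparse sequences, [6] treats short segments of a line, and [7] treats changepoints under FDR control. The work [8] uses the graph spectrum to test whether any activity is present.

The closest results for our structure come from classification, since sublevel sets of bandlimited signals are halfspaces in a spectral embedding. Under bounded label noise, [9] gives the order $K\ln(I/K)$ for the number of errors, using neighborly point sets for the lower bound. The paper [10] refines such bounds through local entropy. Both work up to unspecified constants. The work [11] describes the recoverable fraction of a set planted in Bernoulli noise, exactly for sufficiently dense subgraphs and up to a constant factor in the noise level for general families. To our knowledge, the constant for halfspaces and the resulting discovery curve were not known.

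Our main contributions are as follows.

1. We give a strategy that needs only the band and the nominal level. It controls the FDR for every sample size under independent uniform nulls. Under Assumption 1, its worst-case loss is asymptotically at most the discoveries of $s^*$ sample points, on every connected graph and sample set (Theorem 1).
2. For every model satisfying Assumption 1, including the Beta model used in [1], we construct sample sets on paths that force this loss. The threshold is matched for all $K\ge3$, and the curve is matched for even or diverging $K$ (Theorem 2).
3. For saturating models, we prove nearly the same lower bound on every connected graph with well-spread asynchronous samples (Theorem 3).

A band has up to about $(I/K)^{K-1}$ sublevel sets, but only about $(I/K)^{\lfloor (K-1)/2\rfloor}$ of them can be small. This consequence of the Upper Bound Theorem [13] is due to Clarkson and Shor [14], and it is the source of the factor one half.

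Section II gives the model, Section III states the results, and Section IV concludes. The proofs are in the appendices.

*Notation:* We write $[I]=\{1,\dots,I\}$, $x_+=\max(x,0)$, and $\mathbb I\{\cdot\}$ for an indicator. The abbreviation "w.h.p." means with probability tending to one.

## II. Statistical Model

### A. The bandlimited model

Let $\mathcal G$ be a connected graph with vertex set $\mathcal V$ and Laplacian eigenvectors $\phi_1,\phi_2,\dots$, in increasing order of frequency. Let $\psi_1,\dots,\psi_{K_2}$, with $K_2=2m+1$, span the trigonometric polynomials of degree at most $m$ on $[-\pi,\pi)$. The *band* is
$$\mathcal B=\operatorname{span}\{\phi_{k_1}(v)\psi_{k_2}(t):k_1\le K_1,\ k_2\le K_2\}.$$
It contains the constants and has dimension $K=K_1K_2$. We assume $3\le K\le I$.

We condition on the sample points $(v_i,t_i)$, $i\in[I]$, and write $\gamma_i=\gamma(v_i,t_i)$ for $\gamma\in\mathcal B$. As in [1], the tests are independent given $\gamma$. Hypothesis $i$ is null with probability $\pi_0(\gamma_i)$. Its $p$-value $P_i$ is uniform under the null and has density $f_1(\cdot;\gamma_i)$ otherwise. We call $(\pi_0,f_1)$ the *link*. The marginal density is
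$$f(p;\zeta)=\pi_0(\zeta)+(1-\pi_0(\zeta))f_1(p;\zeta),$$
with distribution function $F(p;\zeta)$.

**Assumption 1.**

(i) The functions $\pi_0:\mathbb R\to(0,1)$ and $f_1:(0,1]\times\mathbb R\to[0,\infty)$ are continuous. Each $f_1(\cdot;\zeta)$ is strictly decreasing, with $f_1(0+;\zeta)=\infty$ and $f_1(1;\zeta)=0$.

(ii) $F(p;\zeta)$ is non-increasing in $\zeta$, and $\pi_0(\zeta)\to1$ as $\zeta\to\infty$.

(iii) At a fixed level $\zeta_0$, $J:=\int_0^1 f(p;\zeta_0)\ln f(p;\zeta_0)\,dp$ is finite.

Condition (i) collects shape conditions used in [1]. Condition (ii) says that lower signal values mean stronger evidence. Together they imply that $\pi_0(\zeta)=f(1;\zeta)$ is non-decreasing and that $J>0$. When the argument $\zeta$ is omitted below, it equals $\zeta_0$.

### B. Problem formulation

A strategy, possibly randomized, maps the $p$-values to a rejection set $R$. Let $T$ and $V$ count its true and false discoveries. The false discovery proportion is $\mathrm{FDP}=V/\max(1,|R|)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. The power is the expected fraction of alternatives that are rejected.

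Fix $\alpha\in(0,1)$. We ask how many true discoveries can be guaranteed over
$$\Gamma_s=\{\gamma\in\mathcal B:\ |\{i:\gamma_i<\zeta_0\}|=s\}.$$
Define
$$x_\alpha=\max\{x\in(0,1]:\pi_0x\le\alpha F(x)\},\qquad \tau=F(x_\alpha)-\pi_0x_\alpha .$$
Since $F(x)/x$ decreases strictly from $\infty$ to $1$, the maximum exists, and $\pi_0x<\alpha F(x)$ for $0<x<x_\alpha$.

An oracle that knows $\gamma$ can reject $\{i:\gamma_i<\zeta_0,\ P_i\le x\}$ with $x$ just below $x_\alpha$. As $s\to\infty$, it obtains $\mathrm{FDP}\le\alpha$ and $T\ge(\tau-\epsilon)s$ w.h.p., for any prescribed $\epsilon>0$. This is our benchmark. Put
$$\lambda=\ln(I/K),\qquad D=\lfloor (K-1)/2\rfloor,\qquad s^*=D\lambda/J .$$
All limits are taken as $I/K\to\infty$, with the link, $\zeta_0$ and $\alpha$ fixed. The graph, the sample set, $K_1$, $K_2$ and $s$ may vary with $I$.

**Example 1.** The experiments in [1] use $f(p;\zeta)=\beta p^{\beta-1}$ with $\beta=\pi_0(\zeta)=(1+e^{-\zeta})^{-1}$. Assumption 1 holds at every level. If $\beta=\pi_0(\zeta_0)\ge\alpha$, then
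$$J=\ln\beta+\frac1\beta-1,\qquad \tau=(1-\alpha)\Big(\frac\alpha\beta\Big)^{\beta/(1-\beta)} .$$

## III. Limits of Discovery under FDR Control

### A. Testing procedure

The strategy first locates a region from masked $p$-values. It then uses the withheld information to certify a subset of that region. Masking comes from [4], and its asymmetric form from [15]. Selecting a set under a simultaneous bound on false discoveries follows [16].

Fix a list $(g_k,\delta_k)_{k\ge1}$ of all pairs in which $\delta_k\in\{1/2,1/3,\dots\}$ and $g_k$ is a density on $[0,1]$ taking positive rational values on finitely many equal bins. Let
$$\mathcal A=\big\{\{i:\gamma_i<0\}:\gamma\in\mathcal B\big\},\qquad M=\max(2,\lceil\lambda\rceil),\qquad \kappa=\alpha/M.$$
Since $\mathcal B$ contains the constants, $\mathcal A$ contains $\emptyset$, $[I]$, and every sublevel set of every $\gamma\in\mathcal B$. For each $k\le M$, perform the following steps.

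1. *Mask.* Set
$$b_i=\mathbb I\{P_i>1-\delta_k\},\qquad u_i=\min\Big\{\frac{P_i}{1-\delta_k},\frac{1-P_i}{\delta_k}\Big\}.$$
2. *Scan.* Let $U_k$ maximize $\sum_{i\in B}\ln g_k(u_i)$ over $B\in\mathcal A$. Break ties in favor of larger sets, and then by a fixed order. In particular, $U_k=[I]$ if $g_k\equiv1$.
3. *Certify.* Let $\mathcal C_k$ consist of the sets $\{i\in U_k\cap B:u_i\le x\}$ with $B\in\mathcal A$ and $x\in[0,1]$. For $C\in\mathcal C_k$, put
$$\widehat V_k(C)=\frac1{\delta_k}\Bigg(\sum_{i\in C}b_i+\sqrt{\frac{|C|}{2}\ln\frac{M|\mathcal C_k|}{\kappa}}\Bigg).\tag{1}$$
Call $(k,C)$ *admissible* if $\widehat V_k(C)\le(\alpha-\kappa)|C|$.

Finally, reject the set $C$ of an admissible pair that maximizes $|C|-\widehat V_k(C)$. The empty set is always admissible.

**Theorem 1.** *For every connected graph and every sample set, this strategy has the following properties.*

*(a) Suppose only that, given the true hypotheses, the null $p$-values are independent, uniform, and independent of the other $p$-values. Then $\mathbb P(\mathrm{FDP}>\alpha-\kappa)\le\kappa$ and $\mathrm{FDR}\le\alpha$.*

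*(b) Under the model of Section II and Assumption 1, for every $\epsilon>0$,*
$$\sup_{\gamma\in\Gamma_s}\mathbb P_\gamma\big(T<\tau(s-s^*)-\epsilon s\big)\to0 .$$

The strategy does not know the link, $\zeta_0$ or $s$. Part (b) therefore holds at each fixed level with finite $J$, for gradual as well as abrupt boundaries. The proof applies to any $K$-dimensional function space containing the constants.

### B. Lower bounds

The next results apply to all strategies, including those that know the link, $\zeta_0$ and $s$. A bound on the FDR alone permits randomization between very different values of the FDP [12]. We therefore state the curve for the realized FDP, and give the consequence for FDR and power below the threshold.

**Theorem 2.** *Suppose Assumption 1 holds, $s/K\to\infty$ and $s\le I/2$. Fix $\epsilon\in(0,1)$, and put $d_0=D$ and $d_1=\lfloor(K-2)/2\rfloor$. For any bandwidths $(K_1,K_2)$ as in Section II, there are path graphs and sample sets on which every strategy satisfies the following.*

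*(a) If $s\le(1-\epsilon)d_0\lambda/J$, then*
$$\inf_{\gamma\in\Gamma_s}\mathbb P_\gamma(\mathrm{FDP}\le\alpha,\ T>\epsilon s)\to0 .$$
*If, in addition, the strategy has $\mathrm{FDR}\le\alpha$ on $\Gamma_s$, then its worst-case power on $\Gamma_s$ is at most $\alpha+o(1)$.*

*(b) In general,*
$$\inf_{\gamma\in\Gamma_s}\mathbb P_\gamma\big(\mathrm{FDP}\le\alpha,\ T>\tau(s-d_1\lambda/J)_++\epsilon s\big)\to0 .$$

Power $\alpha$ is obtained by ignoring the data and rejecting everything with probability $\alpha$. Below $s^*$, no strategy improves on this in the worst case, although the oracle's power tends to one when $\pi_0\le\alpha$.

If $K$ is even, then $d_1=D$. If $K\to\infty$, then $d_1/D\to1$. In these cases, the optimal number of true discoveries under FDP control, in the worst case over graphs, sample sets and signals, is
$$\tau\,(s-s^*)_++o(s).\tag{2}$$
For every $K\ge3$, in the range of $s$ in Theorem 2, the oracle benchmark can be matched uniformly if and only if $s/(K\ln(I/K))\to\infty$, except that our bounds do not give the necessity when $K=3$.

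The sample sets in Theorem 2 are specially chosen. This is unnecessary when the link saturates.

**Theorem 3.** *Suppose Assumption 1 holds, the link is constant on $(-\infty,\zeta_0]$, $m\ge1$, $s/K\to\infty$ and $s\le I/2$. Take any connected graphs and any sample sets with pairwise distinct times in which each vertex has at least $n_0$ samples, where $\ln(n_0/K_2)\ge(1-o(1))\lambda$. Then, for every $\epsilon\in(0,1)$, conclusions (a) and (b) of Theorem 2 hold with*
$$d_0=K_1m,\qquad d_1=K_1(m-1).$$

The sampling condition holds w.h.p. in the setting of [1], where the graph is fixed and the points are drawn from a strictly positive measure, provided that the time marginal has no atoms. If $K_1\le2$, then $K_1m=D$, so the threshold is exactly $s^*$. If $K_2\to\infty$, then (2) holds on each of these graphs and sample sets.

These bounds do not contradict [1, Theorem 4], because the signals that prove them have amplitudes depending on $I$. They quantify the failure of that theorem to hold uniformly over the band.

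## IV. Conclusion

For monotone links, not knowing a bandlimited signal costs at most $\lfloor(K-1)/2\rfloor\ln(I/K)$ nats of evidence to first order, in the worst-case sense of Section II. This cost is unavoidable at the threshold, and along the whole curve for even or diverging $K$. Finite-sample FDR control and ignorance of the link add nothing to it at this order.

Three limitations remain. For bounded odd $K$ and $s>s^*$, our bounds differ by the discoveries of $\lambda/J$ points. Theorem 1 is a guarantee over $\Gamma_s$ and does not assert optimality at each individual signal. Finally, the scan enumerates $\mathcal A$, so we make no claim of computational efficiency when $K$ grows.

## Appendix A. Preliminaries: Counting Sublevel Sets

We use the Upper Bound Theorem [13] in its dual form: a $d$-dimensional polytope with $n$ facets has at most
$$\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\le2\binom n{\lfloor d/2\rfloor}$$
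vertices. Part (b) of the next lemma is the argument of [14], with the dependence on $K$ made explicit.

**Lemma A.1.** *Let $r\ge1$ and $\mathcal A_r=\{B\in\mathcal A:|B|\le r\}$.*

*(a) If $|S|\le r$, then $|\{S\cap B:B\in\mathcal A\}|\le(e(1+r/K))^K$.*

*(b) $|\mathcal A_r|\le\binom ID(2e(1+r/K))^K$.*

*Proof.* Write $\gamma_i=\langle\xi,z_i\rangle$ with $\xi,z_i\in\mathbb R^K$. Homogeneous halfspaces in $\mathbb R^K$ have VC dimension $K$. Sauer's lemma [19] bounds the count in (a) by $\sum_{j\le K}\binom{|S|}j\le\binom{|S|+K}K$, which proves (a).

For (b), adding a small positive constant to $\gamma$ shows that each $B\in\mathcal A$ is realized with all $\gamma_i\ne0$. A small perturbation of the $z_i$ therefore preserves all these sets. We may thus assume that any $K$ of the $z_i$ are linearly independent.

Each $B\in\mathcal A_r$ corresponds to its own open cell in the arrangement of the hyperplanes $z_i^\perp$. The closure of this cell is a pointed cone. It has an extreme ray, which lies on exactly $K-1$ hyperplanes and has at most $r$ negative inner products with the $z_i$. Let $n_r$ count the rays with these two properties. Each borders at most $2^{K-1}$ cells, so $|\mathcal A_r|\le2^{K-1}n_r$.

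Retain each index independently with probability $q$. Say that a ray *survives* if its $K-1$ defining indices are retained and none of its negative indices is. Each of the $n_r$ rays survives with probability at least $q^{K-1}(1-q)^r$.

If $n$ indices are retained, at most $2\binom nD$ rays survive. This is clear for $n\le K-1$. If $n\ge K$ and some ray survives, then $\{\xi:\langle\xi,z_i\rangle\ge0\text{ for all retained }i\}$ is a cone over a $(K-1)$-dimensional polytope with at most $n$ facets. The surviving rays give vertices of this polytope, so the Upper Bound Theorem applies.

Taking expectations gives
$$n_r\,q^{K-1}(1-q)^r\le2\binom IDq^D.$$
Choose $q=K/(K+r)$. Then $(1-q)^{-r}\le e^K$, and (b) follows. ∎

Since $\ln\binom ID\le D\lambda+K$, the lemma shows that
$$\ln|\mathcal A_r|\le D\lambda+o(s)\qquad\text{if } r=O(s)\text{ and }s/K\to\infty.\tag{3}$$

**Lemma A.2.** *Let $s/K\to\infty$, let $S$ be deterministic with $|S|=O(s)$, and let the variables $Y_i$ be independent and bounded by a constant. Then*
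$$\max_{B\in\mathcal A}\Big|\sum_{i\in S\cap B}(Y_i-\mathbb EY_i)\Big|=o_{\mathbb P}(s).$$
*The same holds with $S\setminus B$ in place of $S\cap B$.*

*Proof.* By Lemma A.1(a), there are $e^{o(s)}$ distinct sums. By Hoeffding's inequality, each exceeds $\epsilon s$ in absolute value with probability at most $2e^{-cs}$, for some $c=c(\epsilon)>0$. Apply a union bound. ∎

## Appendix B. Proof of Theorem 1

### Part (a)

Fix $k$. For a null hypothesis, $u_i$ is uniform and $b_i$ is an independent Bernoulli$(\delta_k)$ variable. Condition on the true hypotheses, the non-null $p$-values and all the $u_i$. This fixes $\mathcal C_k$ and leaves the null $b_i$ independent Bernoulli$(\delta_k)$.

If $C$ contains $V(C)$ nulls, then $\sum_{i\in C}b_i$ is at least a Binomial$(V(C),\delta_k)$ variable. Since $V(C)\le|C|$, Hoeffding's inequality shows that $\widehat V_k(C)<V(C)$ has conditional probability at most $\kappa/(M|\mathcal C_k|)$.

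Sum over $C$, remove the conditioning, and sum over $k$. With probability at least $1-\kappa$, we obtain $V(C)\le\widehat V_k(C)$ for all pairs. On this event, $\mathrm{FDP}\le\alpha-\kappa$ and
$$T\ge|C|-\widehat V_k(C)\quad\text{for every admissible }(k,C).\tag{4}$$
In particular, $\mathrm{FDR}\le(\alpha-\kappa)+\kappa=\alpha$.

### Part (b)

It suffices to treat an arbitrary sequence of signals $\gamma\in\Gamma_s$, passing to subsequences when we distinguish cases. The claim is trivial if $s\le s^*$, so assume $s>s^*$. Since $D\ge K/4$, we have $K\lambda\le4Js$. Hence $s/K\to\infty$, and Lemma A.1(a) gives $\ln|\mathcal A|=O(s)$. Also $\kappa\to0$, so (4) holds w.h.p. Every fixed pair in the list is eventually used.

Let $A=\{i:\gamma_i<\zeta_0\}$, and fix $\epsilon\in(0,\tau)$.

*Step 1: Two expectations.* Consider a mask of width $\delta$, a level $\zeta$, and $x\in(0,1)$. If $\gamma_i<\zeta$, Assumption 1 gives
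$$\begin{aligned}\mathbb P(u_i\le x)&\ge F((1-\delta)x;\zeta)=:a,\\ \delta^{-1}\mathbb P(b_i=1,u_i\le x)=\delta^{-1}\mathbb P(P_i\ge1-\delta x)&\le xf(1-\delta;\zeta)=:c.\end{aligned}\tag{5}$$
As $\delta\to0$, we have $a\to F(x;\zeta)$ and $c\to\pi_0(\zeta)x$.

*Step 2: Choice of a score.* The averages $\bar f_n$ of $f$ over $n$ equal bins are positive, decrease strictly from bin to bin, and converge pointwise to $f$. We have $\int f\ln\bar f_n=\int\bar f_n\ln\bar f_n$, and by Fatou's lemma the lower limit of this quantity is at least $J$. After rational approximation, we can choose a non-increasing density $g$ from the list and $\theta\in(0,1)$ such that
$$\theta\mu(\zeta_0)\ge\frac J{1+\epsilon},\qquad\text{where }\ \mu(\zeta)=\int_0^1 f(p;\zeta)\ln g(p)\,dp.\tag{6}$$
The function $\mu$ is non-increasing by Assumption 1(ii).

For a mask of width $\delta$, put $Y_i=\ln g(u_i)$. We have $g(u_i)=g(P_i)$ unless $P_i\in[(1-\delta)y,y]$ for some right endpoint $y$ of a bin. Each such event has probability at most $\delta$, because $F(\cdot;\gamma_i)$ is concave. Thus there is a constant $c_g$, depending only on $g$, with
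$$|\mathbb EY_i-\mu(\gamma_i)|\le c_g\delta.\tag{7}$$

Since $g\not\equiv1$, we have $\int g^\theta<1$. Moreover,
$$\mathbb Ee^{\theta Y_i}\le\int g^\theta+(1-\pi_0(\gamma_i))\max g^\theta .$$
Hence there are $\zeta_1>\zeta_0$ and $\varrho<1$, independent of $\delta$, such that
$$\mathbb Ee^{\theta Y_i}\le\varrho\qquad\text{for all } i\notin A_1:=\{j:\gamma_j<\zeta_1\}.\tag{8}$$

*Step 3: The case of a large $A_1$.* Since $F(x;\zeta_1)/x\to\infty$ as $x\to0$, we can choose $x_1$ and $\delta'$ whose constants $a_1,c_1$ in (5), at level $\zeta_1$, satisfy $c_1<\alpha a_1$. Let $k$ index the pair $(1,\delta')$, so that $U_k=[I]$. Since $|\mathcal C_k|\le(I+1)|\mathcal A|$, we have $\ln(M|\mathcal C_k|/\kappa)\le c's$ for a constant $c'$. Choose a constant $L$ with
$$c_1+\frac1{\delta'}\sqrt{\frac{c'}{2L}}<\alpha a_1,\qquad(1-\alpha)a_1L>1.$$

Suppose $n=|A_1|\ge Ls$, and take $C=\{i\in A_1:u_i\le x_1\}$. By (5) and Chebyshev's inequality,
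$$|C|\ge a_1n-o_{\mathbb P}(n),\qquad\widehat V_k(C)\le\Big(c_1+\frac1{\delta'}\sqrt{\frac{c'}{2L}}\Big)n+o_{\mathbb P}(n).$$
Thus $(k,C)$ is admissible w.h.p., and (4) gives $T\ge(1-\alpha)|C|\ge s$ w.h.p. This proves the claim in this case. From now on, assume $|A_1|\le Ls$.

*Step 4: The scan misses at most about $s^*$ points of $A$.* Choose $x<x_\alpha$ close to $x_\alpha$, and then $\delta$ small, so that the constants in (5) at level $\zeta_0$ satisfy
$$c<\alpha a,\qquad a-c\ge\tau-\epsilon,\qquad\text{and also}\qquad c_g\delta L\le\epsilon\mu(\zeta_0).\tag{9}$$
Let $k$ now index $(g,\delta)$. Write $U=U_k$ and $W(B)=\sum_{i\in B}Y_i$.

The set $A'=\{i\in A_1:\mu(\gamma_i)\ge0\}$ is a sublevel set of $\gamma$, and $A\subseteq A'\subseteq A_1$. Therefore $W(U)\ge W(A')$, which rearranges to
$$W(U\setminus A_1)\ge W(A'\setminus U)-W\big(U\cap(A_1\setminus A')\big).\tag{10}$$
The value $\mu(\gamma_i)$ is at least $\mu(\zeta_0)$ on $A$, non-negative on $A'$, and negative on $A_1\setminus A'$. Lemma A.2, (7) and (9) give
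$$W(U\setminus A_1)\ge\mu(\zeta_0)\big(|A\setminus U|-\epsilon s\big)-o_{\mathbb P}(s).\tag{11}$$

On the other hand, (8) and Markov's inequality give, for each fixed $B$ and real $w$,
$$\mathbb P\big(W(B\setminus A_1)\ge w\big)\le\varrho^{|B\setminus A_1|}e^{-\theta w}.\tag{12}$$
We use this bound twice. First, (10) implies $W(U\setminus A_1)\ge-Ls\|\ln g\|_\infty$. Since $\ln|\mathcal A|=O(s)$, a union bound in (12) over the sets with $|B|>L's$ shows that $|U|\le r:=L's$ w.h.p., for a large enough constant $L'$.

Second, apply (12) to all $B\in\mathcal A_r$ with $\theta w=\ln|\mathcal A_r|+\sqrt s$. By (3), w.h.p.
$$W(U\setminus A_1)\le D\lambda/\theta+o(s).$$
Combining this with (6) and (11), and using $s^*<s$, we obtain
$$n:=|A\cap U|\ge s-s^*-3\epsilon s\quad\text{w.h.p.}\tag{13}$$

*Step 5: Certification.* We show that $T\ge\tau(s-s^*)-5\epsilon s$ w.h.p. This is trivial if $s-s^*\le4\epsilon s$. Otherwise, (13) gives $n\ge\epsilon s$ w.h.p.

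Take $C=\{i\in U\cap A:u_i\le x\}\in\mathcal C_k$. When $|U|\le r$, Lemma A.1(a) gives
$$|\mathcal C_k|\le(r+1)(e(1+r/K))^K=e^{o(s)}.$$
Also $\ln(M/\kappa)=o(s)$, so the square root in (1) is $o(s)$. Apply Lemma A.2 on $A$ to the variables $\mathbb I\{u_i\le x\}$ and $b_i\mathbb I\{u_i\le x\}$. With (5), this yields
$$|C|\ge an-o_{\mathbb P}(s),\qquad\widehat V_k(C)\le cn+o_{\mathbb P}(s).$$
By (9), the pair $(k,C)$ is admissible w.h.p. Then (4) and (13) give
$$T\ge(\tau-\epsilon)n-o_{\mathbb P}(s)\ge\tau(s-s^*)-4\epsilon s-o_{\mathbb P}(s).$$
Since $\epsilon$ can be arbitrarily small, the proof is complete. ∎

## Appendix C. Proof of Theorems 2 and 3

For $A\subseteq[I]$, let $\mathbb Q_A$ be the law under which the tests are independent, those in $A$ follow the link at $\zeta_0$, and all others are null.

A *layout* consists of pairwise disjoint subsets of $[I]$: a core $S$, and cells $E_{j,\nu}$ for $j\le d$ and $\nu\le Q$. We require $|E_{j,\nu}|=\ell_j$ and $|S|+\sum_j\ell_j=s$. The cells with the same $j$ form a *block*. The *random region* of the layout is
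$$A=S\cup\bigcup_{j\le d}E_{j,\nu_j},$$
where the $\nu_j$ are independent and uniform on $\{1,\dots,Q\}$. We allow $d=0$.

**Lemma C.1.** *Let $s\to\infty$. If $d\geq1$, suppose that $\min_j\ell_j\to\infty$ and $J\max_j\ell_j\le(1-\eta)\ln Q$ for a fixed $\eta>0$. Draw $A$ as above, and draw the data from $\mathbb Q_A$. Then, for every strategy, every $\alpha\in(0,1)$ and every $\epsilon>0$,*
$$\mathbb P\big(\mathrm{FDP}\le\alpha,\ T>\tau|S|+\epsilon s\big)\to0.$$

*Proof.* We first bound the discoveries in the cells, using the planting argument as in [17], [11]. Put
$$\Lambda_{j,\nu}=\prod_{i\in E_{j,\nu}}f(P_i),\qquad Z_j=\frac1Q\sum_\nu\Lambda_{j,\nu}.$$
The posterior probability that $\nu_j=\nu$ is $q_{j,\nu}=\Lambda_{j,\nu}/(QZ_j)$.

Since $Z_j$ is the joint density of the $p$-values in block $j$, we have $\mathbb P(Z_j<Q^{-\eta/4})\le Q^{-\eta/4}$. By the law of large numbers, $\Lambda_{j,\nu_j}\le Q^{1-\eta/2}$ with probability tending to one, uniformly in $j$. Outside these exceptional events, $q_{j,\nu_j}\le Q^{-\eta/4}$. Therefore
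$$\max_j\mathbb E\sum_\nu q_{j,\nu}^2=\max_j\mathbb E\,q_{j,\nu_j}\to0.$$

Let $R'=R$ if $|R|\le s/(1-\alpha)$, and $R'=\emptyset$ otherwise. Since $T\le s$, we have $R'=R$ whenever $\mathrm{FDP}\le\alpha$. Conditioning on the data and applying the Cauchy–Schwarz inequality gives
$$\mathbb E|R'\cap(A\setminus S)|\le\Big(\frac s{1-\alpha}\Big)^{1/2}\Big(\sum_j\ell_j\,\mathbb E\sum_\nu q_{j,\nu}^2\Big)^{1/2}=o(s).\tag{14}$$

It remains to bound the number $T_S$ of true discoveries in the core. If $x_\alpha=1$, then $\tau=1-\pi_0$, and $S$ contains only $\tau|S|+o_{\mathbb P}(s)$ alternatives. The lemma follows in this case.

Otherwise, $x=x_\alpha$ satisfies $\pi_0x=\omega\tau$, where $\omega=\alpha/(1-\alpha)$. Let $V_S$ count the false discoveries in $S$, and put $h=f(x)/\pi_0-1>0$. Then
$$T_S-hV_S=\sum_{i\in R\cap S}X_i,$$
where $X_i=1$ for an alternative and $X_i=-h$ for a null. Given the $p$-values and $R$, the $X_i$ for $i\in S$ are independent and bounded, with means $1-f(x)/f(P_i)$. Hence
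$$T_S-hV_S\le\sum_{i\in S}\Big(1-\frac{f(x)}{f(P_i)}\Big)_++o_{\mathbb P}(s)=|S|\big(F(x)-xf(x)\big)+o_{\mathbb P}(s).$$
Here $F(x)-xf(x)=\tau(1-h\omega)$, which is positive because $f$ is strictly decreasing. On the event $\mathrm{FDP}\le\alpha$, (14) gives $V_S\le\omega T=\omega T_S+o_{\mathbb P}(s)$. On this event, therefore,
$$(1-h\omega)T_S\le(1-h\omega)\tau|S|+o_{\mathbb P}(s).$$
Dividing by $1-h\omega$ and using (14) again proves the lemma. ∎

Call a layout *realizable* if, for each possible value $A$ of its random region, some $\gamma\in\Gamma_s$ makes $\mathbb P_\gamma$ lie within total variation distance $1/I$ of $\mathbb Q_A$. We use the following sizes.

- **Type (a):** $d=d_0$, $S=\emptyset$, and $\ell_j\in\{\lfloor s/d\rfloor,\lceil s/d\rceil\}$ with sum $s$. This type is used when $s\le(1-\epsilon)d_0\lambda/J$.
- **Type (b):** $d=d_1$, $\ell_j=\ell=\lfloor\min\{s/d,(1-\epsilon/2)\lambda/J\}\rfloor$, and $|S|=s-d\ell$. If $d_1\lambda/J\le\epsilon s/2$, we instead take $d=0$ and $|S|=s$.

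**Lemma C.2.** *Let $d_0,d_1\le K$ and $s/K\to\infty$. A realizable layout of type (a) or (b), with $\ln Q\ge(1-o(1))\lambda$ when $d\ge1$, implies the corresponding conclusion of Theorem 2.*

*Proof.* Both types satisfy the hypotheses of Lemma C.1 with $\eta=\epsilon/4$, for large $I$. For type (b),
$$|S|\le(s-d_1\lambda/J)_++\epsilon s/2+K.$$
Apply Lemma C.1 with $\epsilon/4$ in place of $\epsilon$, and bound the infimum over $\gamma$ by the average over the realizing signals. This gives both probability statements.

For the power statement, apply Lemma C.1 to type (a) at any level $\alpha'<1$. The number of alternatives is $(1-\pi_0)s+o_{\mathbb P}(s)$, and $T=o_{\mathbb P}(s)$ on the event $\mathrm{FDP}\le\alpha'$. The average power is thus at most
$$\mathbb P(\mathrm{FDP}>\alpha')+o(1)\le\alpha/\alpha'+o(1).$$
Let $\alpha'\to1$. ∎

Conclusion (a), when it applies, implies (b). So only one layout is needed for each $s$.

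*Proof of Theorem 2.* If $d\ge1$, take $Q=\lfloor I/(2\sum_j\ell_j)\rfloor$. Since $\sum_j\ell_j=O(K\lambda)$, we have $\ln Q\ge\lambda-O(\ln\lambda)$. If $d=0$, take $Q=1$.

Take a path with $N\ge\max(K_1,dQ+2)$ vertices. Place the core at vertex $1$, each cell at its own interior vertex, and all remaining samples at vertex $N$. This is possible because the layout uses at most $I/2+s\le I$ samples. Put
$$y_v=\cos\frac{\pi(v-1/2)}N,$$
and take every sample of vertex $v$ at time $2\arctan(y_v^{K_1})$.

The Laplacian eigenvectors of the path are proportional to $\cos(\pi k(v-1/2)/N)$, $k=0,\dots,N-1$. The first $K_1$ of them span the polynomials in $y_v$ of degree less than $K_1$. The trigonometric polynomials of degree at most $m$ are the polynomials in $z=\tan(t/2)$ of degree at most $2m$, divided by $(1+z^2)^m$. On our sample, $z=y_v^{K_1}$. The band therefore contains a signal with sample values
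$$q(y_v)\big/\big(1+y_v^{2K_1}\big)^m$$
for every polynomial $q$ of degree at most $K_1-1+2mK_1=K-1$.

Let $v(j)$ be the vertex of the selected cell in block $j$. For types (a) and (b), respectively, take
$$q(y)=\prod_{j\le d}(y-y_{v(j)})^2\qquad\text{and}\qquad q(y)=(y_1-y)\prod_{j\le d}(y-y_{v(j)})^2.$$
Both have degree at most $K-1$. We obtain $w\in\mathcal B$ that is non-negative on the sample and vanishes there exactly on $A$.

For large $n$, the signal $\gamma=\zeta_0-1/n+nw$ belongs to $\Gamma_s$. As $n\to\infty$ with $I$ fixed, $\mathbb P_\gamma\to\mathbb Q_A$ in total variation, by Assumption 1 and Scheffé's lemma. The layout is thus realizable, and Lemma C.2 applies. Only finitely many signals are used, so by continuity the sample times can also be perturbed to be distinct. ∎

*Proof of Theorem 3.* We split the graph into $K_1$ layers on which the sign of a band signal can be prescribed separately. Let $\Phi(v)=(\phi_1(v),\dots,\phi_{K_1}(v))$, and let $\Pi$ be the convex hull of these points. Polytopes of this kind go back to [18]. Since $\phi_1$ is constant and the $\phi_k$ are linearly independent, $\Pi$ has dimension $K_1-1$. Choose a chain of faces
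$$\Pi=\Pi_1\supsetneq\Pi_2\supsetneq\dots\supsetneq\Pi_{K_1}\supsetneq\Pi_{K_1+1}=\emptyset.$$
The layers $\mathcal V_k=\{v:\Phi(v)\in\Pi_k\setminus\Pi_{k+1}\}$ are non-empty and partition $\mathcal V$. Every face of a polytope is exposed. Hence there is a non-negative $\chi_k\in\operatorname{span}(\phi_1,\dots,\phi_{K_1})$ that vanishes at $v$ exactly when $\Phi(v)\in\Pi_{k+1}$.

Order the samples of each layer by time. Suppose that $A$ consists of at most $m$ disjoint runs of consecutive samples in each layer. In layer $k$, isolate these runs by disjoint arcs whose endpoints are not sample times. Let $q_k(t)$ be the product of the factors $\cos\vartheta-\cos(t-t_0)$, one for each arc with center $t_0$ and half-length $\vartheta$. Then $q_k$ has degree at most $m$, and it is negative exactly on those arcs. Define
$$w(v,t)=\sum_{k=1}^{K_1}\sigma^k\chi_k(v)q_k(t)\in\mathcal B.$$

On $\mathcal V_k$, we have $\chi_1=\dots=\chi_{k-1}=0$ and $\chi_k>0$. For small $\sigma>0$, the signal $w$ is therefore negative on $A$ and positive on the other samples. Since the link is constant below $\zeta_0$, the laws of the signals $\zeta_0+nw$ converge to $\mathbb Q_A$ in total variation. These signals belong to $\Gamma_s$ when $|A|=s$.

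It remains to place the layouts. If $d\ge1$, put $m$ blocks in each layer for type (a), and $m-1$ blocks for type (b). Use disjoint runs as cells, with
$$Q=\Big\lfloor\frac{n_0}{2m\max_j\ell_j}\Big\rfloor.$$
The cells fit in the first half of each layer. Since $\ell_j=O(\lambda)$, we have $\ln Q\ge(1-o(1))\lambda$.

For type (b) with $d\ge1$, we have $s=O(K\lambda)$. Split the core into one run per layer, each of length at most $\lceil s/K_1\rceil=O(K_2\lambda)=o(n_0)$, and place these runs in the second halves. Every value of the random region then has at most $m$ runs per layer, so the layout is realizable.

If $d=0$, let $S$ be the first $s$ samples in time. It is realized by a single arc factor that does not depend on $v$. Lemma C.2 completes the proof. ∎
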